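\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}

\title{Necessary and sufficient conditions for efficient prediction\\ in $\L^2$-differentiable families}
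\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\L^2$-differentiable families with invertible information in which a given predictor attains the Cram\'er-Rao bound are characterized, assuming only that the predicted quantity is continuous in the parameter. The sample space and the dimensions are arbitrary, and the $\L^2$-derivative need not be continuous. When the predictor and the parameter have the same dimension, \citet{onzon2013} obtained an extended exponential form under several further hypotheses. His topological, boundedness and continuity conditions are removed. His assumption that a natural parameter exists is shown to be automatic in dimension one and to fail in general. For a differentiable predicted quantity it is locally equivalent to the symmetry of an explicit random matrix. For estimators, the results remove continuous $\L^2$-differentiability from the theorem of \citet{mpw1989}.
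\end{abstract}

\section{Introduction}

Let $X$ be an observation from a model $(\X,\mathcal B,\P_\theta,\theta\in\Theta)$, with $\Theta$ open in $\R^d$. A predictor is a statistic $p(X)$ used to approximate a quantity $g(X,\theta)\in\R^k$. Typically $g(X,\theta)=\E_\theta[Y\mid X]$, where $Y$ is a future value of a process or a random effect. Point estimation is the case where $g$ does not involve $X$. The quadratic error of prediction (QEP) is the matrix
\[
R(\theta)=\E_\theta\big(p(X)-g(X,\theta)\big)^{\times2},
\]
where $v^{\times 2}=vv'$ and the prime denotes transposition. For unbiased predictors in regular models one has
\begin{equation}\label{eq:CR}
R(\theta)\geqslant G(\theta)I(\theta)^{-1}G(\theta)',
\end{equation}
where $I$ is the Fisher information, $G(\theta)=\E_\theta\J_\theta g(X,\theta)$ and $\J$ denotes the Jacobian matrix. See \citet{yatracos1992}, \citet{nayak2002} and \citet{bosq2007}, and for $\L^2$-differentiable families \citet{miyata2001} and \citet{onzon2013}. A predictor is \emph{efficient} if \eqref{eq:CR} is an equality for every $\theta$. Our subject is the structure that efficiency imposes on the model.

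For estimation with $k=d$, efficiency forces the family to be exponential. Rigorous versions of this statement were given by \citet{wijsman1973} and \citet{fabian1977}, and \citet{joshi1976} showed that the regularity conditions matter. \citet{mpw1989} proved it for \emph{continuously} $\L^2$-differentiable families. For prediction with $k=d$, the corresponding form is
\begin{equation}\label{eq:form}
\frac{d\P_\theta}{d\P_{\theta_0}}(x)=\exp\big(A(\theta)'p(x)-B(x,\theta)\big),
\qquad \nabla_\theta B(x,\theta)=(\J_\theta A(\theta))'g(x,\theta).
\end{equation}
It was obtained for pointwise differentiable densities by \citet{bosq2007} and \citet{onzon2011}. The work closest to ours, and the strongest result we know for $\L^2$-differentiable families, is Theorem~3.1 of \citet{onzon2013}. It derives \eqref{eq:form} from efficiency when $k=d$, $\Theta$ is connected, $I$ and $G$ are invertible, and in addition:
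\begin{enumerate}
\item[(O1)] $p$, $\J_\theta g$ and the likelihood ratios have locally bounded second moments;
\item[(O2)] $\X$ is $\sigma$-compact and $\J_\theta g$ is bounded on compact subsets of $\X\times\Theta$;
\item[(O3)] $I$ and $G$ are continuous;
\item[(O4)] there is a function $A$ with $(\J_\theta A)'=IG^{-1}$.
\end{enumerate}

We keep $\L^2$-differentiability and the invertibility of $I$, and ask only that $g(x,\cdot)$ be continuous. Theorem~\ref{th:curves} then characterizes efficiency for all $k$ and $d$ and any rank of $G$, so that nuisance parameters are allowed. It says that $p$ is efficient if and only if, from every point and for every linear combination of the components of $p$, there starts a curve in the model having the one-dimensional form \eqref{eq:form}.

Theorem~\ref{th:global} treats the case where $k=d$ and $G$ is invertible. It shows that (O1), (O2) and (O3) can all be deleted, and it determines the role of (O4). This condition follows from efficiency if $d=1$, or if no nontrivial linear combination of the components of $p$ is a function of the predicted quantities. In general it does not, as a Gaussian random effects model shows. If $g(x,\cdot)$ is differentiable and $\Theta$ is simply connected, then \eqref{eq:form} holds \emph{if and only if} $p$ is efficient and the $k\times k$ matrix
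\begin{equation}\label{eq:S}
S(X,\theta)=\J_\theta g(X,\theta)\,I(\theta)^{-1}G(\theta)'
\end{equation}
is almost surely symmetric for each $\theta$. This obstruction is absent in estimation, where $S$ is the Cram\'er-Rao bound itself. Theorem~\ref{th:nuisance} extends the criterion to $k<d$. It is the only result for which we need continuous derivatives.

The proofs of \citet{mpw1989} and \citet{onzon2013} integrate $IG^{-1}$ along paths in $\Theta$. Under our hypotheses this matrix need not be integrable (Remark~\ref{rk:rough}). We use instead the fact that the prediction error, suitably weighted, defines a continuous vector field with values in the space of measures, however irregular the parametrization is. Two classical tools then apply: the tangency method of \citet{nagumo1942} and the inversion theorem of \citet{saintraymond2002} for everywhere differentiable maps.

Section~\ref{sec:CR} sets out the inequality, and Section~\ref{sec:eff} contains the main results. The facts needed about $\L^2$-differentiable families and everywhere differentiable maps are in the Appendices.

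\section{The Cram\'er-Rao inequality and its case of equality}\label{sec:CR}

Throughout, $p$ and $g(\cdot,\theta)$ are measurable, and the prediction error is written
\[
h_\theta(x)=h(x,\theta)=p(x)-g(x,\theta).
\]
The $\L^2$-derivative is $\dot L_\theta$ (Definition~\ref{def:L2}). If $I(\theta)$ is invertible and $\E_\theta|h_\theta|^2<\infty$, we \emph{define}
\begin{equation}\label{eq:G}
G(\theta)=\E_\theta\big(h_\theta\dot L_\theta'\big),\qquad V(\theta)=I(\theta)^{-1}G(\theta)'.
\end{equation}
The first lemma is the usual projection argument; compare Lemmas~2.1 and~2.2 of \citet{onzon2013}.

\begin{lemma}\label{lem:CR}
Suppose that the family is $\L^2$-differentiable at $\theta$, that $I(\theta)$ is invertible and that $\E_\theta|h_\theta|^2<\infty$. Then \eqref{eq:CR} holds, with equality if and only if
\begin{equation}\label{eq:eff}
h_\theta=V(\theta)'\dot L_\theta\qquad\P_\theta\text{-a.s.}
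\end{equation}
This is the case if and only if each component of $h_\theta$ is $\P_\theta$-a.s. a linear combination of the components of $\dot L_\theta$.
\end{lemma}

\begin{proof}
Expanding gives $\E_\theta(h_\theta-V'\dot L_\theta)^{\times2}=R-GI^{-1}G'$. If $h_\theta=T\dot L_\theta$ for a matrix $T$, then $G=TI$, so $T=V'$.
\end{proof}

Since $\E_\theta\dot L_\theta=0$, an efficient predictor is unbiased. We next check that \eqref{eq:G} agrees with the customary expression for $G$. No moment condition on likelihood ratios is needed for this.

\begin{proposition}\label{prop:G}
Suppose that the family is $\L^2$-differentiable at $\theta_0$ and that, for some neighbourhood $U$ of $\theta_0$, the following conditions hold.
\begin{enumerate}
\item $\sup_{\theta\in U}\big(\E_\theta|h_\theta|^2+\E_{\theta_0}|h_\theta|^2\big)<\infty$, and $\E_\theta h_\theta=0$ for $\theta\in U$.
\item $\E_{\theta_0}|g(X,\theta_0+u)-g(X,\theta_0)-\J_\theta g(X,\theta_0)u|=o(|u|)$.
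\end{enumerate}
Then $\E_{\theta_0}(h_{\theta_0}\dot L_{\theta_0}')=\E_{\theta_0}\J_\theta g(X,\theta_0)$.
\end{proposition}

\begin{proof}
Fix $u\in\R^d$ and put $\theta_n=\theta_0+u/n$ for large $n$. Let $s_n$ and $s_0$ be the square roots of the densities of $\P_{\theta_n}$ and $\P_{\theta_0}$ with respect to a common dominating measure $\nu$. Unbiasedness gives
\[
n\,\E_{\theta_0}(h_{\theta_0}-h_{\theta_n})=\int h_{\theta_n}(s_n+s_0)\;n(s_n-s_0)\,d\nu .
\]
The left side tends to $\E_{\theta_0}\J_\theta g(X,\theta_0)u$. On the right, $n(s_n-s_0)\to\frac12s_0\dot L_{\theta_0}'u$ in $\L^2(\nu)$. The factor $h_{\theta_n}(s_n+s_0)$ is bounded in $\L^2(\nu)$. On $\{s_0>0\}$ it converges locally in measure, and therefore weakly, to $2h_{\theta_0}s_0$. So the right side tends to $\E_{\theta_0}(h_{\theta_0}\dot L_{\theta_0}')u$.
\end{proof}

\begin{assumption}\label{ass}
The model and the functions $p$ and $g$ satisfy the following conditions.
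\begin{enumerate}
\item At every $\theta\in\Theta$ the family is $\L^2$-differentiable and $I(\theta)$ is invertible.
\item For every $\theta\in\Theta$, $\E_\theta|h_\theta|^2<\infty$.
\item For every $x\in\X$, $g(x,\cdot)$ is continuous.
\end{enumerate}
\end{assumption}

The first two conditions are those needed to write down \eqref{eq:CR}. In the third, a set that is null for all the $\P_\theta$ may of course be discarded.

\begin{remark}\label{rk:contains}
The hypotheses of Theorem~3.1 of \citet{onzon2013} imply Assumption~\ref{ass} and those of Proposition~\ref{prop:G}. Indeed, by (O2) each $g(x,\cdot)$ is differentiable and locally Lipschitz, so
\[
g(x,\theta_0+u)-g(x,\theta_0)=\int_0^1\J_\theta g(x,\theta_0+su)u\,ds.
\]
By (O1) this increment is $O(|u|)$ in $\L^2(\P_{\theta_0})$. This bounds $\E_{\theta_0}|h_\theta|^2$ and gives condition~2 by uniform integrability. Finally $\E_\theta|h_\theta|^2$ is the trace of the bound, which is continuous by (O3). So in that setting the two definitions of $G$, and of efficiency, agree.
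\end{remark}

\section{Efficient prediction}\label{sec:eff}

Let $\M$ be the Banach space of finite signed measures on $(\X,\mathcal B)$, with the total variation norm $\|\cdot\|$. We write $f\Q$ for the measure with density $f$ with respect to $\Q$. A family of probability measures $(\Q_z)$ \emph{has score} $\xi_z=\xi(\cdot,z)$ if, at every $z$,
\[
\|\Q_{z+u}-\Q_z-(u'\xi_z)\Q_z\|=o(|u|).
\]
An $\L^2$-differentiable family has score $\dot L_\theta$ (Lemma~\ref{lem:L1}). A function of $(x,z)$ is a \emph{Carath\'eodory function} if it is measurable in $x$ and continuous in $z$. Its supremum over a compact set of values of $z$ is finite and measurable.

\begin{lemma}\label{lem:int}
Let $(\Q_z,z\in O)$ have a score $\xi$ which is a Carath\'eodory function.
\begin{enumerate}
\item If $O=[0,1]$, then $\Q_t=\exp\big(\int_0^t\xi_s\,ds\big)\Q_0$ for all $t$.
\item If $O$ is an open ball of $\R^m$, then the $\Q_z$ are equivalent, and for $z_1,z_2\in O$,
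\begin{equation}\label{eq:seg}
\frac{d\Q_{z_2}}{d\Q_{z_1}}(x)=\exp\int_{[z_1,z_2]}\xi(x,z)'\,dz .
\end{equation}
For all $x$ outside a single null set, the line integral in \eqref{eq:seg} is differentiable in $z_2$ throughout $O$, with gradient $\xi(x,z_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $D_n=\{x:\sup_t|\xi(x,t)|\leqslant n\}$ increase to $\X$. For a measurable $D\subset D_n$ put $F_t=\ind_D\exp(-\int_0^t\xi_s\,ds)$. By Lemma~\ref{lem:calc}, the derivative of $\int F_t\,d\Q_t$ is $\int(-\xi_tF_t+F_t\xi_t)\,d\Q_t=0$ at every $t$. Thus $\exp(-\int_0^t\xi_s\,ds)\Q_t$ and $\Q_0$ coincide on each $D_n$, which proves the first statement.

Applying it to segments gives \eqref{eq:seg} and the equivalence. By \eqref{eq:seg}, the integral of $\xi(x,z)'dz$ around any given triangle in $O$ vanishes almost surely. Outside one null set it vanishes for all triangles with rational vertices, and so by continuity for all triangles. For such $x$, replacing $z_2$ by $z_2+u$ changes the line integral by $\int_{[z_2,z_2+u]}\xi(x,z)'dz=\xi(x,z_2)'u+o(|u|)$.
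\end{proof}

We begin with the characterization that holds in all dimensions.

\begin{theorem}\label{th:curves}
Under Assumption~\ref{ass}, the following conditions are equivalent.
\begin{enumerate}
\item $p(X)$ is efficient.
\item For every $\theta\in\Theta$ there is $\delta>0$ with the following property. For each $a\in\R^k$ with $|a|<\delta$, there is a continuous curve $\gamma:[0,1]\to\Theta$ with $\gamma(0)=\theta$ and
\begin{equation}\label{eq:curve}
\P_{\gamma(t)}=\exp\Big(t\,a'p-\int_0^ta'g(\cdot,\gamma(s))\,ds\Big)\P_\theta,\qquad 0\leqslant t\leqslant1.
\end{equation}
\end{enumerate}
When they hold, $\gamma$ can be chosen differentiable, with $\dot\gamma(t)=V(\gamma(t))a$ for every $t$.
\end{theorem}

\begin{proof}
Suppose that $p$ is efficient and fix $\theta$. Take a closed ball $C_0\subset\Theta$ centred at $\theta$, and for $\tau\in\Theta$ set
\[
w=\Big(1+\sup_{\sigma\in C_0}|h_\sigma|\Big)^{-1},\qquad \Phi(\tau)=w\P_\tau\in\M .
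\]
Since $0<w\leqslant1$, the map $\Phi$ is differentiable, with $D\Phi(\tau)u=w\,(u'\dot L_\tau)\P_\tau$. This differential is injective because $w>0$ and $I(\tau)$ is invertible. Consequently there is a closed ball $C\subset C_0$ centred at $\theta$ such that
\[
\delta=\min_{\tau\in\partial C}\|\Phi(\tau)-\Phi(\theta)\|>0 .
\]
Let $|a|<\delta$ and $v(\tau)=V(\tau)a$. By \eqref{eq:eff},
\[
D\Phi(\tau)v(\tau)=w\,(a'h_\tau)\P_\tau .
\]
On $C$ this measure has norm at most $|a|$, and it is continuous in $\tau$ by Lemma~\ref{lem:calc}. Proposition~\ref{prop:peano} therefore provides a differentiable $\gamma:[0,1]\to C$ with $\gamma(0)=\theta$ and $\dot\gamma=v(\gamma)$. By the chain rule and \eqref{eq:eff}, the family $(\P_{\gamma(t)})$ has score $a'h(x,\gamma(t))$. This is a Carath\'eodory function, and Lemma~\ref{lem:int} gives \eqref{eq:curve}.

Conversely, let $\gamma$ satisfy \eqref{eq:curve}. Put $\Delta_t=\gamma(t)-\theta$ and $D_n=\{x:\sup_t|h(x,\gamma(t))|\leqslant n\}$. We expand $\ind_{D_n}(\P_{\gamma(t)}-\P_\theta)$ in $\M$ as $t\to0$, first by differentiability of the model, then by \eqref{eq:curve} and dominated convergence. For each $n$ this gives
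\begin{equation}\label{eq:two}
\ind_{D_n}(\Delta_t'\dot L_\theta)\P_\theta+o(|\Delta_t|)=t\,\ind_{D_n}(a'h_\theta)\P_\theta+o(t).
\end{equation}
For some $n$ the matrix $\E_\theta(\ind_{D_n}\dot L_\theta^{\times2})$ is invertible, since these matrices tend to $I(\theta)$. For that $n$ the first term of \eqref{eq:two} has norm at least $c|\Delta_t|$ with $c>0$, so $\Delta_t=O(t)$. Let $v$ be a cluster point of $\Delta_t/t$. Then \eqref{eq:two} shows that $a'h_\theta=v'\dot L_\theta$ $\P_\theta$-a.s. on every $D_n$, and so on $\X$. As $a$ ranges over a ball, Lemma~\ref{lem:CR} shows that $p$ is efficient.
\end{proof}

We turn to the global representation. Say that the model has the \emph{extended exponential form} on an open set $U\subset\Theta$ if there are $\theta_0\in U$, a set $\X_0$ with $\P_{\theta_0}(\X_0)=1$, a differentiable $A:U\to\R^k$, and a function $B:\X_0\times U\to\R$, measurable in $x$ and differentiable in $\theta$, such that $\P_\theta\ll\P_{\theta_0}$ and \eqref{eq:form} holds for all $\theta\in U$. A \emph{primitive} of a matrix function is an everywhere differentiable map having that function as its Jacobian matrix. Let $\mathcal G$ be the $\sigma$-field generated by all the functions $g(\cdot,\theta)$, $\theta\in\Theta$.

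\begin{theorem}\label{th:global}
Let Assumption~\ref{ass} hold. Suppose that $k=d$, that $\Theta$ is connected and that $G(\theta)$ is invertible for all $\theta$. Put $K=IG^{-1}$ and fix $\theta_0\in\Theta$.
\begin{enumerate}
\item $p(X)$ is efficient if and only if the $\P_\theta$ are equivalent and there are versions $\ell(\cdot,\theta)$ of $\log(d\P_\theta/d\P_{\theta_0})$ such that, for all $x$ in a set $\X_0$ of probability one, $\ell(x,\cdot)$ is differentiable on $\Theta$ with
\begin{equation}\label{eq:grad}
\nabla_\theta\ell(x,\theta)=K(\theta)\big(p(x)-g(x,\theta)\big).
\end{equation}
\item The model has the extended exponential form on $\Theta$ if and only if $p(X)$ is efficient and $K'$ has a primitive on $\Theta$. The functions $A$ that can appear in \eqref{eq:form} are then exactly these primitives.
\item If $p(X)$ is efficient, then $K'$ has a primitive on $\Theta$ in each of the following cases.
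\begin{enumerate}
\item $d=1$.
\item There is no $c\neq0$ for which $c'p$ is a.s. equal to a $\mathcal G$-measurable function. In this case each $B(\cdot,\theta)$ can be taken a.s. equal to a $\mathcal G$-measurable function.
\end{enumerate}
\item Suppose that $p(X)$ is efficient and that $g(x,\cdot)$ is differentiable for all $x$. Then $K'$ has a primitive near every point if and only if, for every $\theta$, the matrix $S(X,\theta)$ in \eqref{eq:S} is a.s. symmetric. If $\Theta$ is simply connected, this is also equivalent to the existence of a primitive on $\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $K'=V^{-1}$, so efficiency means that $\dot L_\theta=K(\theta)h_\theta$ $\P_\theta$-a.s. for all $\theta$. In that case the components of $h_\theta$ are linearly independent in $\L^2(\P_\theta)$.

\emph{A change of parameter.} The following construction will be used twice. Suppose that near a point $\theta_1$ we are given a differentiable map $y$ into $\R^d$ such that
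\begin{equation}\label{eq:chart}
\J_\theta y=NK',\qquad N\text{ continuous},\qquad N(\theta_1)\text{ invertible}.
\end{equation}
Then $\J_\theta y$ is invertible near $\theta_1$. By Theorem~\ref{th:SR}, $y$ maps an open neighbourhood $U$ of $\theta_1$ homeomorphically onto an open ball $O$. Its inverse $\vartheta$ is differentiable, with
\[
\J_z\vartheta=(V\circ\vartheta)\,\Gamma,\qquad \Gamma(z)=N(\vartheta(z))^{-1}.
\]
The matrix $\Gamma$ is continuous. By the chain rule, $A$ is a primitive of $K'$ on $U$ if and only if $A\circ\vartheta$ is a primitive of $\Gamma$ on $O$.

\emph{Proof of 1.} If $\ell$ exists, then $\dot L_\theta=Kh_\theta$ by Lemma~\ref{lem:calc}, and $p$ is efficient.

Suppose that $p$ is efficient. Given $\theta_1$, take a closed ball $C\subset\Theta$ centred at $\theta_1$ and set
\[
\varphi=\Big(1+\sup_{\tau\in C}|h_\tau|\Big)^{-2}h_{\theta_1},\qquad
y(\theta)=\E_\theta\varphi,\qquad N(\theta)=\E_\theta(\varphi h_\theta').
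\]
The function $\varphi$ is bounded, so $\J_\theta y=\E_\theta(\varphi\dot L_\theta')=NK'$. The function $\varphi h_\theta'$ is bounded on $\X\times C$, so $N$ is continuous on $C$ by Lemma~\ref{lem:calc}. The matrix $N(\theta_1)$ is positive definite, by the linear independence noted above. Thus \eqref{eq:chart} holds.

The family $(\P_{\vartheta(z)},z\in O)$ has score $(\J_z\vartheta)'\dot L_{\vartheta(z)}$, of which
\[
\xi(x,z)=\Gamma(z)'h(x,\vartheta(z))
\]
is a Carath\'eodory version. By Lemma~\ref{lem:int} the $\P_\theta$, $\theta\in U$, are equivalent, and
\begin{equation}\label{eq:local}
\log\frac{d\P_{\vartheta(z_2)}}{d\P_{\vartheta(z_1)}}(x)
=p(x)'\int_{[z_1,z_2]}\Gamma(z)\,dz-\int_{[z_1,z_2]}g(x,\vartheta(z))'\,\Gamma(z)\,dz .
\end{equation}
Since $\Theta$ is connected, all the $\P_\theta$ are equivalent. Choose a finite version of $\log(d\P_{\theta_1}/d\P_{\theta_0})$, and add to it the right side of \eqref{eq:local} with $z_1=y(\theta_1)$ and $z_2=y(\theta)$. The result is a version $\ell_U(\cdot,\theta)$ of $\log(d\P_\theta/d\P_{\theta_0})$ for $\theta\in U$. By Lemma~\ref{lem:int}, outside one null set it is differentiable on $U$, with gradient
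\[
(\J_\theta y)'\xi=KN'(N^{-1})'h=Kh.
\]

Cover $\Theta$ by countably many such sets $U$. Outside one null set, any two of the functions $\ell_U(x,\cdot)$ agree on a countable dense subset of their common domain, and so on all of it. Together they define $\ell$.

\emph{Proof of 2.} If \eqref{eq:form} holds, Lemma~\ref{lem:calc} gives $\dot L_\theta=(\J_\theta A)'h_\theta$ a.s. Multiplying by $\dot L_\theta'$ and taking expectations, we get $I=(\J_\theta A)'G$. So $\J_\theta A=K'$ and $p$ is efficient. Conversely, if $p$ is efficient and $A$ is a primitive of $K'$, put $B(x,\theta)=A(\theta)'p(x)-\ell(x,\theta)$. Then $\nabla_\theta B=Kg$ by \eqref{eq:grad}.

\emph{Proof of 3.} If $d=1$, the continuous function $\Gamma$ has a primitive on $O$, so $K$ has one on $U$. Local primitives differ locally by constants, so they can be joined on the interval $\Theta$.

In case (b), consider the set of $\theta$ for which
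\begin{equation}\label{eq:dec}
\ell(\cdot,\theta)=c'p-b\quad\text{a.s.}
\end{equation}
for some $c\in\R^d$ and some real $\mathcal G$-measurable $b$. It contains $\theta_0$. The last integral in \eqref{eq:local} is $\mathcal G$-measurable, being a limit of Riemann sums. So the set contains each neighbourhood $U$ that it meets, and it is therefore all of $\Theta$. By (b) the vector $c$ in \eqref{eq:dec} is unique; call it $A(\theta)$. Uniqueness and \eqref{eq:local} give
\[
A(\vartheta(z_2))-A(\vartheta(z_1))=\int_{[z_1,z_2]}\Gamma(z)\,dz,\qquad z_1,z_2\in O.
\]
As $\Gamma$ is continuous, $A\circ\vartheta$ is a primitive of $\Gamma$. Thus $A$ is a primitive of $K'$ on $\Theta$, and $B(\cdot,\theta)=b$ a.s.

\emph{Proof of 4.} Fix $\theta_1$. By linear independence, the vectors $h(x,\theta_1)$, $x\in\X_0$, span $\R^d$. Choose $x_1,\dots,x_d\in\X_0$ for which they form a basis, and now take
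\[
y(\theta)=\big(\ell(x_1,\theta),\dots,\ell(x_d,\theta)\big)'.
\]
By \eqref{eq:grad}, condition \eqref{eq:chart} holds for the matrix $N(\theta)$ with rows $h(x_i,\theta)'$. This $N$ is differentiable, so the corresponding $\Gamma$ is differentiable on $O$.

For $x\in\X_0$ the function $z\mapsto\ell(x,\vartheta(z))$ has gradient $\Gamma(z)'h(x,\vartheta(z))$, and so is twice differentiable. The Jacobian matrix of $z\mapsto h(x,\vartheta(z))$ is $-S\Gamma$. The second partial derivatives are therefore
\[
\partial_i\partial_j\,\ell(x,\vartheta(z))=\sum_m(\partial_i\Gamma_{mj})\,h_m-(\Gamma'S\Gamma)_{ji},
\]
where the components $h_m$ of $h$, and $S$, are evaluated at $(x,\vartheta(z))$. A twice differentiable function has a symmetric Hessian, by Young's theorem. So for all $x\in\X_0$ and $z\in O$,
\begin{equation}\label{eq:curl}
\sum_m\big(\partial_i\Gamma_{mj}-\partial_j\Gamma_{mi}\big)\,h_m=\big(\Gamma'(S-S')\Gamma\big)_{ji}.
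\end{equation}
The matrix $\Gamma$ is invertible, and the $h_m$ are linearly independent in $\L^2(\P_{\vartheta(z)})$. It follows from \eqref{eq:curl} that $S(X,\vartheta(z))$ is a.s. symmetric if and only if $\partial_i\Gamma_{mj}(z)=\partial_j\Gamma_{mi}(z)$ for all $i,j,m$. By Lemma~\ref{lem:goursat}, applied to each row, this holds throughout a ball if and only if $\Gamma$ has a primitive on that ball. This proves the local statement. Local primitives of $K'$ differ locally by constants, so on a simply connected $\Theta$ continuation along paths gives a global one.
\end{proof}

\begin{remark}
By Remark~\ref{rk:contains}, statement~2 contains Theorem~3.1 of \citet{onzon2013}, without (O1)--(O3). Applied on balls, it also turns statement~4 into a criterion for the extended exponential form to hold locally. Case 3(b) covers the usual situation in forecasting a Markov process: $g$ depends on the data only through the last observation, and no nontrivial linear combination of the components of $p$ is a function of that observation alone. Here \eqref{eq:form} is equivalent to efficiency on any connected $\Theta$, even if $g(x,\cdot)$ is not differentiable.
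\end{remark}

\begin{remark}\emph{Efficiency alone does not imply \eqref{eq:form}.}
Let $\Theta=\R^2$, and let $\rho:\R^2\to(0,1)$ be smooth and nonconstant. We observe $X=Y+\varepsilon$, where $Y\sim\mathcal N(\theta,(1-\rho(\theta))\Id)$ and $\varepsilon\sim\mathcal N(0,\rho(\theta)\Id)$ are independent. Then $X\sim\mathcal N(\theta,\Id)$, $\dot L_\theta=X-\theta$, and
\[
g(X,\theta)=\E_\theta[Y\mid X]=X-\rho(\theta)(X-\theta).
\]
The predictor $p(X)=X$ has $h_\theta=\rho(\theta)\dot L_\theta$. It is therefore efficient, with $G=\rho\,\Id$, and (O1)--(O3) hold. However,
\[
S(X,\theta)=\rho(\theta)^2\,\Id-\rho(\theta)(X-\theta)\nabla\rho(\theta)'
\]
is a.s. not symmetric wherever $\nabla\rho\ne0$. So no pair $(A,B)$ satisfies \eqref{eq:form}. The equivalence of efficiency and \eqref{eq:form}, stated without (O4) in the introduction of the arXiv version of \citet{onzon2013}, thus needs the symmetry condition.

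Simple connectedness cannot be dropped from statement~4 either. Take $X\sim\mathcal N(\theta,\Id)$ on $\Theta=\R^2\setminus\{0\}$, and let $K'$ be the common Jacobian matrix of the local branches of $(\log|\theta|,\arg\theta)$. Put $p(x)=x$ and $g(x,\theta)=x-K(\theta)^{-1}(x-\theta)$. Then $p$ is efficient and $IG^{-1}=K$. The matrix $K'$ has local primitives but no global one.
\end{remark}

\begin{remark}\emph{The continuity of $g$ is needed.}
Let $X-\theta$ have density $\frac12t^2e^{-t}\ind_{t>0}$. The square root of this density is absolutely continuous with a square integrable derivative, so the family is continuously $\L^2$-differentiable in the sense of Definition~\ref{def:L2}. Here $\dot L_\theta(x)=(1-2/(x-\theta))\ind_{x>\theta}$ and $I=1$. The predictor $p=0$ is efficient for $g(x,\theta)=-\dot L_\theta(x)$, with $G=1$. Each $g(x,\cdot)$ is smooth except at the single point $\theta=x$. No two of the $\P_\theta$ are equivalent, so the conclusions of Theorems~\ref{th:curves} and~\ref{th:global} fail. Condition~3 of Assumption~\ref{ass} therefore cannot be weakened to almost sure continuity at each fixed $\theta$.
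\end{remark}

For estimators the two theorems read as follows.

\begin{corollary}\label{cor:est}
Let $g(x,\theta)=\psi(\theta)=\E_\theta p(X)$.
\begin{enumerate}
\item Under Assumption~\ref{ass}, $p(X)$ is efficient if and only if, for every $\theta$ and all sufficiently small $a\in\R^k$, the distributions $e^{ta'p}\P_\theta/\E_\theta e^{ta'p}$, $0\leqslant t\leqslant 1$, are well defined and equal $\P_{\gamma(t)}$ for a continuous curve $\gamma$ in $\Theta$ starting at $\theta$.
\item Let $k=d$, let $\Theta$ be connected, and suppose that the law of $p(X)$ under $\P_{\theta_0}$ is not carried by an affine hyperplane. The following conditions are equivalent.
\begin{enumerate}
\item Assumption~\ref{ass} holds, $G$ is everywhere invertible and $p(X)$ is efficient.
\item $\P_\theta=\exp(A(\theta)'p-B(\theta))\P_{\theta_0}$ for all $\theta$, where $A$ is differentiable with an everywhere invertible Jacobian matrix.
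\end{enumerate}
\end{enumerate}
\end{corollary}

\begin{proof}
The integral in \eqref{eq:curve} is now a normalizing constant, which gives necessity in~1. For sufficiency, $\log\E_\theta e^{ta'p}$ is continuous on $[0,1]$ and has derivative $a'\psi(\gamma(t))$ on $(0,1)$. So \eqref{eq:curve} holds.

In~2 the $\sigma$-field $\mathcal G$ is trivial, so (a) implies (b) by statements~2 and~3(b) of Theorem~\ref{th:global}. Assume (b). By Theorem~\ref{th:SR} the set $A(\Theta)$ is open, so it lies in the interior of the natural parameter space. There the natural exponential family is $\L^2$-differentiable, its derivative is the centred statistic, and its mean is continuous \citep[see][Example~7.7]{vdv1998}. The chain rule gives $\dot L_\theta=(\J_\theta A)'(p-\psi(\theta))$. Since the covariance matrix of $p$ is invertible, (a) follows.
\end{proof}

\begin{remark}\label{rk:rough}
Statement~2 is the characterization of \citet{mpw1989} with the continuity of the $\L^2$-derivative removed. The class of models covered is strictly larger. Take $X\sim\mathcal N(A(\theta),\Id)$ and $p(X)=X$, with
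\[
A(\theta_1,\theta_2)=\big(\theta_1,\ \theta_2+\theta_1^2\sin(\theta_1^{-2})\big)',\qquad A(0,\theta_2)=(0,\theta_2)'.
\]
Then $A$ is differentiable and $\det\J_\theta A=1$ everywhere. The information is not locally bounded, and $K=(\J_\theta A)'$ is not Lebesgue integrable along any segment crossing the line $\theta_1=0$.

For smooth models, the geometric idea behind statement~1 is familiar: efficiency says that the direction of exponential tilting is tangent to the model \citep[see][]{amari2000}. Theorem~\ref{th:curves} shows that this direction field can be integrated without smoothness, and for random $g$.
\end{remark}

When $k<d$, one may ask whether the curves of Theorem~\ref{th:curves} fit together into $k$-dimensional families of the form \eqref{eq:form}, indexed by a nuisance parameter. For continuously differentiable models, the answer is given by the same matrix $S$.

\begin{theorem}\label{th:nuisance}
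Let Assumption~\ref{ass} hold. Suppose also that the family is continuously $\L^2$-differentiable, that each $g(x,\cdot)$ is of class $C^1$, and that $G(\theta)$ has rank $k\leqslant d$ for all $\theta$. The following conditions are equivalent.
\begin{enumerate}
\item $p(X)$ is efficient, and $S(X,\theta)$ is $\P_\theta$-a.s. symmetric for every $\theta$.
\item Every point of $\Theta$ has a neighbourhood which is the image of a product of open balls centred at $0$ in $\R^k\times\R^{d-k}$ under a $C^1$ diffeomorphism $(a,\lambda)\mapsto\theta(a,\lambda)$, such that for each $\lambda$,
\[
\P_{\theta(a,\lambda)}=\exp\big(a'p-B_\lambda(\cdot,a)\big)\P_{\theta(0,\lambda)} .
\]
Here, for $\P_{\theta(0,\lambda)}$-almost all $x$, the function $B_\lambda(x,\cdot)$ is differentiable and $\nabla_aB_\lambda(x,a)=g(x,\theta(a,\lambda))$.
\end{enumerate}
In particular, for $k=1$ condition~2 is equivalent to efficiency.
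\end{theorem}

\begin{proof}
Assume~2. Lemma~\ref{lem:calc} identifies the score in $a$, giving $(\J_a\theta)'\dot L_\theta=h_\theta$ a.s. So $p$ is efficient and $\J_a\theta=V$. The Hessian of $B_\lambda(x,\cdot)$ is then $(\J_\theta g)V=S$, which must be symmetric.

Assume~1. Fix $\theta_1$, a finite version of $\dot L_{\theta_1}$ and a closed ball $C\subset\Theta$ centred at $\theta_1$. Put
\[
\varphi=\Big(1+|\dot L_{\theta_1}|+\sup_{\tau\in C}\big(|h_\tau|+|\J_\theta g(\cdot,\tau)|\big)\Big)^{-2}\dot L_{\theta_1},\qquad y(\theta)=\E_\theta\varphi .
\]
The map $y$ is $C^1$, and $\J_\theta y(\theta_1)=\E_{\theta_1}(\varphi\dot L_{\theta_1}')$ is positive definite. So $y$ is a $C^1$ diffeomorphism near $\theta_1$. Let $V_j$ be the $j$th column of $V$, and $h_j$, $g_j$ the components of $h$, $g$. By \eqref{eq:eff},
\[
N_j(\theta):=\J_\theta y(\theta)V_j(\theta)=\E_\theta\big(\varphi\,h_j(X,\theta)\big).
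\]
By Lemma~\ref{lem:calc}, $N_j$ is $C^1$ in the interior of $C$, with $\J_\theta N_j=\E_\theta\big(\varphi\,(h_j\dot L_\theta-\nabla_\theta g_j)'\big)$. The vector fields $Z_j=N_j\circ y^{-1}$ are thus $C^1$. They are linearly independent, since $V$ has rank $k$. Using \eqref{eq:eff} again, at $z=y(\theta)$ we have
\[
(\J_zZ_j)Z_i=(\J_\theta N_j)V_i=\E_\theta\big(\varphi\,(h_jh_i-S_{ji})\big).
\]
This is symmetric in $i$ and $j$, so the Lie brackets $[Z_i,Z_j]$ vanish. The local flows $e^{tZ_j}$ of $C^1$ vector fields with vanishing brackets commute (see \citealp{rampazzo2007}, where locally Lipschitz fields are allowed).

Choose a $d\times(d-k)$ matrix $T$ whose columns complete the $Z_j(y(\theta_1))$ to a basis, and set
\[
\theta(a,\lambda)=y^{-1}\Big(e^{a_1Z_1}\circ\dots\circ e^{a_kZ_k}\big(y(\theta_1)+T\lambda\big)\Big).
\]
This map is $C^1$ with an invertible differential at $0$, so it is a diffeomorphism on a small product of balls. Commutation of the flows gives $\J_a\theta=V(\theta)$. For fixed $\lambda$, the family $(\P_{\theta(a,\lambda)})$ therefore has the Carath\'eodory score $h(x,\theta(a,\lambda))$. Lemma~\ref{lem:int} gives condition~2, with $B_\lambda(x,a)=\int_0^1a'g(x,\theta(sa,\lambda))\,ds$.
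\end{proof}

\appendix

\section{$\L^2$-differentiability and scores}

\begin{definition}\label{def:L2}
The family is \emph{$\L^2$-differentiable} at $\theta$ if there is $\dot L_\theta\in\L^2(\P_\theta)^d$ such that
\[
\int\Big(\sqrt{f_{\theta+u}}-\sqrt{f_\theta}-\tfrac12u'\dot L_\theta\sqrt{f_\theta}\Big)^2d\nu=o(|u|^2),
\]
where the densities are taken with respect to any measure $\nu$ dominating $\P_\theta$ and $\P_{\theta+u}$. The Fisher information is $I(\theta)=\E_\theta\dot L_\theta^{\times2}$. The family is \emph{continuously $\L^2$-differentiable} if this holds at all $\theta$ and $\theta\mapsto\sqrt{f_\theta}$ is $C^1$ in $\L^2(\nu)$ for a measure $\nu$ dominating the family.
\end{definition}

This is differentiability in quadratic mean as in \citet[Chapter~7]{vdv1998}. The definition in \citet{onzon2013} also requires $\P_{\theta+u}\ll\P_\theta$ for small $u$, which we do not assume. The next two lemmas are standard.

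\begin{lemma}\label{lem:L1}
An $\L^2$-differentiable family has score $\dot L_\theta$, and $\E_\theta\dot L_\theta=0$. If it is continuously $\L^2$-differentiable, then $\theta\mapsto\P_\theta$ is $C^1$ in $\M$.
\end{lemma}

\begin{proof}
The map $s\mapsto s^2$ from $\L^2(\nu)$ to $\L^1(\nu)$ is $C^1$, since $\|(s+r)^2-s^2-2sr\|_1=\|r\|_2^2$. This gives both differentiability statements. Differentiating $\P_\theta(\X)=1$ gives $\E_\theta\dot L_\theta=0$.
\end{proof}

\begin{lemma}\label{lem:calc}
Let $(\Q_z)$, indexed by a ball or an interval, have score $\xi$, and let $F_z=F(\cdot,z)$ be a bounded real Carath\'eodory function.
\begin{enumerate}
\item The map $z\mapsto F_z\Q_z$ is continuous in $\M$.
\item If each $F(x,\cdot)$ is $C^1$ and $\nabla_zF$ is bounded, then $z\mapsto\int F_z\,d\Q_z$ is differentiable, with gradient $\int(\nabla_zF_z+F_z\xi_z)\,d\Q_z$. It is $C^1$ if $z\mapsto\Q_z$ is $C^1$ in $\M$.
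\item If $\Q_z=e^{\ell(\cdot,z)}\mu$, where $\ell(x,\cdot)$ is differentiable for $\mu$-almost all $x$, then $\xi_z=\nabla_z\ell(\cdot,z)$ $\Q_z$-a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
Write
\[
F_{z+u}\Q_{z+u}-F_z\Q_z=(F_{z+u}-F_z)\Q_z+F_z(\Q_{z+u}-\Q_z)+(F_{z+u}-F_z)(\Q_{z+u}-\Q_z).
\]
Dominated convergence gives~1. This argument applies to any continuous family of signed measures. In~2 the last term is $O(|u|^2)$, and the first two give the stated gradient. Its continuity follows from~1, applied to $\Q_z$ and to its partial derivatives. In~3, the difference quotients of the densities in any direction converge both in $\L^1(\mu)$ and almost everywhere, so the two limits agree.
\end{proof}

\section{Everywhere differentiable maps}

Differentiability is meant in the sense of Fr\'echet. The following inversion theorem requires no continuity of the derivative.

\begin{theorem}[\citealp{saintraymond2002}]\label{th:SR}
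Let $y$ be a differentiable map from an open subset of $\R^d$ to $\R^d$ whose Jacobian matrix is invertible at every point. Then every point has an open neighbourhood which $y$ maps homeomorphically onto an open set. The local inverse is differentiable, and its Jacobian matrix at $y(\theta)$ is $(\J y(\theta))^{-1}$.
\end{theorem}

The next lemma is the known extension of the Poincar\'e lemma by Goursat's subdivision argument.

\begin{lemma}\label{lem:goursat}
A differentiable map $F$ from an open ball of $\R^d$ to $\R^d$ is a gradient if and only if its Jacobian matrix is everywhere symmetric.
\end{lemma}

\begin{proof}
Necessity is Young's theorem. For sufficiency, let $c$ be the absolute value of the integral of $F(z)'dz$ around a triangle. Repeated subdivision at midpoints gives nested triangles of diameter and perimeter $O(2^{-n})$, around which the integral has absolute value at least $4^{-n}c$. Let $z_*$ be their common point. The affine map $F(z_*)+\J F(z_*)(z-z_*)$ is a gradient, so these integrals are $o(4^{-n})$. Thus $c=0$, and integration along segments from the centre of the ball defines a function with gradient $F$.
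\end{proof}

The last result is an existence theorem for a differential equation whose right side may be discontinuous and unbounded. The construction of approximate solutions adapts the tangency argument for invariant sets \citep{nagumo1942,brezis1970}. The first step is the usual property of light maps used to lift paths \citep[see][]{whyburn1942}. The map $\Phi$ is not assumed to be locally injective.

\begin{proposition}\label{prop:peano}
Let $\Phi$ be a differentiable map from $\Theta$ to a Banach space, with $D\Phi(\tau)$ injective for every $\tau$. Let $C\subset\Theta$ be a closed ball centred at $\theta$, and let $v:C\to\R^d$ satisfy the following conditions.
\begin{enumerate}
\item $W(\tau)=D\Phi(\tau)v(\tau)$ is continuous on $C$.
\item $M:=\max_C\|W\|<m:=\min_{\tau\in\partial C}\|\Phi(\tau)-\Phi(\theta)\|$.
\end{enumerate}
Then there is a differentiable $\gamma:[0,1]\to C$ with $\gamma(0)=\theta$ and $\dot\gamma(t)=v(\gamma(t))$ for all $t$.
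\end{proposition}

\begin{proof}
\emph{Step 1.} We show that for every $\eta>0$ there is $\kappa>0$ such that
\begin{equation}\label{eq:light}
H\subset C\text{ connected and }\diam\Phi(H)\leqslant\kappa\quad\Longrightarrow\quad\diam H\leqslant\eta .
\end{equation}
Since $D\Phi(\tau)$ is injective, each $\tau\in C$ is the centre of a closed ball $C_\tau\subset\Theta$, of radius less than $\eta/2$, on whose boundary $\|\Phi-\Phi(\tau)\|\geqslant3\kappa_\tau$ for some $\kappa_\tau>0$. Let $U_\tau$ be the set of interior points of $C_\tau$ at which $\|\Phi-\Phi(\tau)\|<\kappa_\tau$. Cover $C$ by finitely many $U_\tau$, and let $\kappa$ be the least of the corresponding $\kappa_\tau$. A nonempty $H$ as in \eqref{eq:light} meets one of these $U_\tau$. It then cannot meet $\partial C_\tau$, so it is contained in $C_\tau$.

\emph{Step 2.} Fix $0<\varepsilon<m-M$. Consider the pairs $(T,\gamma)$, where $0\leqslant T\leqslant1$ and $\gamma:[0,T]\to C$ is continuous, such that $\gamma(0)=\theta$ and
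\[
e_\gamma(t):=\Phi(\gamma(t))-\Phi(\theta)-\int_0^tW(\gamma(s))\,ds
\]
satisfies $\|e_\gamma(t)\|\leqslant\varepsilon t$ on $[0,T]$. There is such a pair with $T=0$. Declare $(T,\gamma)\preceq(\tilde T,\tilde\gamma)$ if $\tilde\gamma$ extends $\gamma$ and
\begin{equation}\label{eq:order}
\|e_{\tilde\gamma}(t)-e_{\tilde\gamma}(T)\|\leqslant\varepsilon(t-T),\qquad T\leqslant t\leqslant\tilde T.
\end{equation}
This is a partial order.

A nonempty chain with no greatest element defines a curve $\gamma$ on an interval $[0,T^*)$. For each endpoint $T$ occurring in the chain, \eqref{eq:order} gives
\[
\diam\Phi\big(\gamma([T,T^*))\big)\leqslant2(M+\varepsilon)(T^*-T).
\]
By \eqref{eq:light}, $\gamma(t)$ converges as $t\uparrow T^*$, and the extension of $\gamma$ to $[0,T^*]$ is an upper bound of the chain. Zorn's lemma now gives a maximal pair $(T,\gamma)$.

We have $\|\Phi(\gamma(T))-\Phi(\theta)\|\leqslant M+\varepsilon<m$, so $\gamma(T)$ is interior to $C$. If $T<1$, extend the curve by $\gamma(T+s)=\gamma(T)+s\,v(\gamma(T))$ for small $s>0$. Differentiability of $\Phi$ and continuity of $W$ give $e_\gamma(T+s)-e_\gamma(T)=o(s)$, which contradicts maximality. So $T=1$.

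\emph{Step 3.} Let $\gamma_n$ be the curves obtained for a sequence $\varepsilon_n\to0$. For $s<t$,
\[
\diam\Phi\big(\gamma_n([s,t])\big)\leqslant M(t-s)+2\varepsilon_n .
\]
By \eqref{eq:light} and the uniform continuity of each $\gamma_n$, the sequence is equicontinuous. By the Arzel\`a--Ascoli theorem a subsequence converges uniformly to a continuous curve $\gamma$ in $C$, and
\[
\Phi(\gamma(t))=\Phi(\theta)+\int_0^tW(\gamma(s))\,ds .
\]
Fix $t$ and put $\Delta_s=\gamma(t+s)-\gamma(t)$. As $s\to0$ we have $\Delta_s\to0$ and
\[
D\Phi(\gamma(t))\big(\Delta_s-s\,v(\gamma(t))\big)=o(|\Delta_s|)+o(|s|).
\]
An injective linear map on $\R^d$ is bounded below. It follows first that $\Delta_s=O(|s|)$, and then that $\Delta_s=s\,v(\gamma(t))+o(|s|)$.
\end{proof}

\end{document}
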